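# Why one connected component suffices for community detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of recovering a connected set $S$ of $k$ nodes in a sparse random graph from noisy signals at the nodes. The main theorem of Chiang, Lam, Liu and Poor (2013) says that an efficient algorithm can return $1.55k$ nodes and miss an arbitrarily small fraction of what must be missed when the network is unknown. We give a short, self-contained proof of a stronger statement. After the nodes ruled out by their signals are deleted, a single connected component contains all of $S$ and has at most $(1+\delta)k$ nodes, with high probability when the noise is small. The algorithm is one graph search, and its analysis is one union bound. The proof covers every model with independent edges and bounded expected degrees. The same counting also proves their guarantee for Steiner-tree type optimization under Gaussian signals.

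## 1 Introduction

In the community detection problem of Chiang et al. (2013), a network contains one hidden connected group, and each node carries a noisy signal of its membership. The group may be a circle of people in a social network or a signaling pathway in a protein network. A fraction $\gamma$ of the signals are ambiguous. The main theorem of that paper (Theorem 4.1 there, extended in Corollary 4.7) compares two situations.

**Detection without the network.** The ambiguous members are lost among a much larger number of ambiguous non-members. Any output of size $O(k)$ misses about $\gamma k$ members.

**Detection with the network.** For any $\lambda>0$ and all small enough $\gamma$, an efficient algorithm returns at most $1.55k$ nodes and misses at most $\lambda\gamma k$ members.

We prove both statements, the second with no misses at all.

### 1.1 Existing algorithms and analyses

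**The Steiner tree argument.** The only earlier argument for the theorem that we know is the original one. It deletes the certain non-members, joins the certain members by the 1.55-approximate Steiner tree algorithm of Robins and Zelikovsky (2005), and pads the result to size $k$. It then takes a union bound over connected sets of all sizes from $k$ to $1.55k$ that miss too much of $S$. Connected sets are counted by binomial tail estimates for Erdős–Rényi graphs, and by a branching process coupling for the small world model.

One step of that argument is problematic as printed. At size $k$, its inequality (2) needs $(\gamma^{\lambda\gamma}\tau_0)^k$ to be small, where $\tau_0$ is the growth constant for connected sets. Since $\gamma^{\lambda\gamma}\to1$ as $\gamma\to0$, this fails for small $\gamma$ whenever $\tau_0>1$. We have not seen the appendices of that paper, where the derivation is placed, and we use none of its results. We do keep two of its ideas: the deletion step and the counting of connected sets.

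**Percolation methods.** Thresholding the signals and examining the resulting components is an established method. See Patil and Taillie (2003), and Arias-Castro and Grimmett (2013), who analyze it as a hypothesis test on lattices and also credit Davies, Langovoy and Wittich. Our union bound is a Peierls-type argument, standard in percolation (Grimmett, 1999). For Gaussian signals, Chitra et al. (2020) relate the bias of maximum likelihood to the number of candidate sets that contain the true one.

**Counting connected sets.** The count for Erdős–Rényi graphs is folklore. Bounds like our Lemma 4.4 were obtained through Galton–Watson trees by Addario-Berry and Lei (2012) and Dyer et al. (2017). We include direct proofs and claim no novelty for either count.

### 1.2 Our contribution

The original argument makes the output small by construction and must then show that it contains most of $S$. We make the output contain $S$ by construction and then show that it is small. This exchange removes the Steiner tree reduction, the approximation algorithm, the padding and the accounting of missed nodes. The union bound involves sets of only one size.

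The conclusion is also stronger. The algorithm runs in linear time and does not need to know $k$. The noise threshold does not depend on $\lambda$, and $1.55$ can be replaced by any constant above $1$.

### 1.3 Organization

Section 2 gives the model, and Section 3 proves the lower bound. Section 4 proves the main theorem and its generalization. Section 5, which the main theorem does not need, treats Gaussian signals.

## 2 The model

The network is a random undirected graph $G=(V,E)$ with $|V|=n$. A nonempty set of nodes is *connected* if it induces a connected subgraph. We write $C_\ell(G)$ for the number of connected sets of size $\ell$.

**The community structure.** The community $S$ is a connected set of size $k$. It may be chosen by an adversary who sees $G$, before the signals are drawn. If $G$ has no such set, there is no instance and no failure is counted. The end of Section 4 covers two other conventions.

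**The signal structure.** Fix $0<\gamma<1$. Given $G$ and $S$, the signals are independent. They are uniform on $[1-\gamma,2-\gamma]$ for members of $S$ and uniform on $[0,1]$ for non-members. Let $V_H$, $V_M$ and $V_L$ be the sets of nodes with signal above $1$, in $[1-\gamma,1]$, and below $1-\gamma$, respectively. Then
$$V_H\subseteq S\subseteq V_H\cup V_M .$$
Every node, member or not, falls in $V_M$ independently with probability $\gamma$.

**The community detection algorithm.** An $(\alpha,\beta)$-*detector* returns a set $\hat S$ such that $|\hat S|\le\alpha k$ and $|S-\hat S|\le\beta k$ with probability $1-o(1)$ as $n\to\infty$.

An algorithm *without the network* sees only the signals, with the nodes labeled in uniformly random order so that the labels carry no information about $G$. To such an algorithm, $S$ is a uniformly random $k$-subset of $V$. In $G_{n,p}$ this holds without relabeling if $S$ is chosen uniformly among the connected $k$-sets.

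## 3 Lower bound

We begin with the case where the network is unknown.

**Theorem 3.1.** *Suppose a possibly randomized algorithm without the network returns at most $\alpha k$ nodes. Then $\mathrm E|S-\hat S|\ge\gamma k-\alpha k^2/n$, and for every $t>0$,*
$$\Pr\big[|S-\hat S|\le(\gamma-2t)k\big]\le\frac1{t^2k}+\frac{\alpha k}{tn}.$$

*Proof.* Let $Y=|S\cap V_M|$ and $X=|\hat S\cap S\cap V_M|$. Then $|S-\hat S|\ge Y-X$, and $Y$ is binomial with parameters $k$ and $\gamma$.

Both signal densities equal $1$ on their supports. So, given the signals, $S$ consists of $V_H$ and a uniformly random subset of $V_M$ of size $Y=k-|V_H|$. Each node that the algorithm picks from $V_M$ is therefore a member with conditional probability $Y/|V_M|$, where we set $0/0=0$. Since $S$ is uniform and independent of $V_M$,
$$\mathrm E X\le\alpha k\,\mathrm E\frac{|S\cap V_M|}{|V_M|}\le\alpha k\cdot\frac kn .$$
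This gives the first claim. The event in the second claim forces $Y\le(\gamma-t)k$ or $X\ge tk$. Apply Chebyshev's inequality to $Y$ and Markov's inequality to $X$. □

When $k\to\infty$ and $k=o(n)$, take $t=k^{-1/4}+(k/n)^{1/2}$. Both $t$ and the probability bound tend to $0$. Hence, for all constants $\alpha$ and $\gamma$, there is no $(\alpha,\gamma(1-o(1)))$-detector without the network, where the $o(1)$ term is $2t/\gamma$. This includes algorithms that sometimes exceed the size limit, since we may replace their oversized outputs by the empty set.

## 4 Algorithms for generative models

We now let the algorithm see the network. We use just one property of the generative model: for some constant $\tau\ge1$,
$$\mathrm E\,C_\ell(G)\le n\tau^\ell\qquad\text{for all }\ell\ge1. \tag{1}$$

### 4.1 The Erdős–Rényi random graph model

The following is the main theorem of Chiang et al. (2013).

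**Theorem 4.1.** *Fix $c,\lambda>0$. Let $G$ be drawn from $G_{n,p}$ with $p=c/n$, and let $k=o(n)$ grow polynomially in $n$. There is a constant $\gamma_0>0$ such that, for every fixed $\gamma<\gamma_0$:*

- *without the network, no $(1.55,\gamma(1-o(1)))$-detector exists;*
- *with the network, an efficient $(1.55,\lambda\gamma)$-detector exists.*

We first check property (1).

**Lemma 4.2.** *The graph $G_{n,c/n}$ satisfies (1) with $\tau=e\max(c,1)$.*

*Proof.* A connected set has a spanning tree, and there are $\ell^{\ell-2}$ trees on $\ell$ labeled nodes by Cayley's formula. Using $\binom n\ell\le(en/\ell)^\ell$, we get
$$\mathrm E\,C_\ell(G)\le\binom n\ell\ell^{\ell-2}\Big(\frac cn\Big)^{\ell-1}\le ne^\ell c^{\ell-1}\le n\tau^\ell. \qquad\square$$

**The algorithm.** There are two steps, which together take time $O(n+|E|)$.

- *Step 1. Truncate:* Delete $V_L$ from $G$.
- *Step 2. Search:* Pick any node of $V_H$ and return its connected component $\hat S$ in the remaining graph. If $V_H$ is empty, return the empty set.

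**Proposition 4.3.** *Assume (1). Let $0<\delta<1$ and $\gamma<\gamma_0:=(2\tau^2)^{-1/\delta}$. Except with probability at most $(n+1)2^{-k}$, the output satisfies*
$$S\subseteq\hat S\qquad\text{and}\qquad|\hat S|\le(1+\delta)k .$$

*Proof.* The set $V_H$ is empty with probability $\gamma^k\le2^{-k}$. Otherwise the search starts in $S$. Since $S$ is connected and survives the truncation, $S\subseteq\hat S$.

Let $\ell$ be the least integer greater than $(1+\delta)k$, so that $\ell\le2k$. Suppose $|\hat S|\ge\ell$. Growing $S$ inside $\hat S$ one neighbor at a time gives a connected set $T\supseteq S$ of size exactly $\ell$ with $T-S\subseteq V_M$.

Given $G$ and $S$, there are at most $C_\ell(G)$ candidates for $T$. Each satisfies $T-S\subseteq V_M$ with probability $\gamma^{\ell-k}\le\gamma^{\delta k}$. Taking a union bound and averaging over $G$,
$$\Pr\big[|\hat S|>(1+\delta)k\big]\le\gamma^{\delta k}\,\mathrm E\,C_\ell(G)\le n(\gamma^\delta\tau^2)^k\le n2^{-k}. \qquad\square$$

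*Proof of Theorem 4.1.* The first part was proved in Section 3. For the second, use Lemma 4.2 and Proposition 4.3 with $\delta=0.55$. Since $k$ grows polynomially, $(n+1)2^{-k}\to0$. The algorithm is thus a $(1.55,0)$-detector, and so a $(1.55,\lambda\gamma)$-detector for every $\lambda>0$. □

**The role of the Steiner tree.** When $V_H$ is nonempty, the output of the original algorithm lies inside our $\hat S$, because it is connected, contains $V_H$ and avoids $V_L$. If its padding step ran until no node could be added, it would return exactly $\hat S$, whichever tree it started from. We make no claim about its misses when the padding stops at size $k$.

### 4.2 The small world model and its generalization

In the *exponential tail family* of Chiang et al. (2013), the nodes have fixed hidden states, and edges appear independently with probabilities determined by these states. The degrees are required to have bounded means and exponential tails. The family includes their version of the small world model of Kleinberg (2000). We need only the bound on the means.

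**Lemma 4.4.** *Suppose the edges $\{u,v\}$ appear independently with probabilities $p_{uv}$, and $\sum_vp_{uv}\le d$ for every $u$, where $d\ge1$ and $p_{uu}=0$. Then (1) holds with $\tau=4d$.*

*Proof.* The case $\ell=1$ is trivial. For $\ell\ge2$, list a connected set in breadth-first order as $u_1,\dots,u_\ell$, and let $u_{\pi(i)}$ be the parent of $u_i$. Then $\pi(i)<i$ and $\pi(2)\le\dots\le\pi(\ell)$. There are at most $\binom{2\ell-3}{\ell-1}\le4^\ell$ such sequences $\pi$.

Fix $\pi$. The expected number of lists of distinct nodes for which all the edges $\{u_{\pi(i)},u_i\}$ are present is at most
$$\sum_{u_1,\dots,u_\ell\in V}\ \prod_{i=2}^\ell p_{u_{\pi(i)}u_i}\le nd^{\ell-1}.$$
To see the inequality, sum over $u_\ell,u_{\ell-1},\dots,u_2$ in that order. At its turn each variable occurs in only one remaining factor, and so contributes at most $d$. Finally, $u_1$ has $n$ choices. □

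Combining this lemma with Proposition 4.3 and Section 3 gives the following, which contains Corollary 4.7 of Chiang et al. (2013).

**Corollary 4.5.** *Let $G$ have independent edges and expected degrees at most a constant $d\ge1$. Fix $0<\delta<1$ and $\gamma<(32d^2)^{-1/\delta}$, and let $2\log_2n\le k=o(n)$. With the network, there is a linear-time $(1+\delta,0)$-detector. Without it, there is no $(\alpha,\gamma(1-o(1)))$-detector for any constant $\alpha$.*

In particular, the restriction $k=o(n^{1/3})$ in the original small world analysis is unnecessary.

**Other ways to generate the community.** One may instead fix $S$ first and plant any connected graph on it, leaving the other edges independent. The proof of Proposition 4.3 counts only connected sets containing $S$. Start the breadth-first search of Lemma 4.4 with all of $S$ in the queue as $u_1,\dots,u_k$. The same sum, now over $u_{k+1},\dots,u_\ell$, uses no edge inside $S$ and bounds the expected number of these sets by $4^\ell d^{\ell-k}$. So the guarantee is unchanged.

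One may also condition $G_{n,c/n}$ on containing a connected $k$-set. For $k\le n/2$, growing a path greedily shows that this event has probability at least $q^k$, where $q=1-e^{-c/2}$. The conditional failure probability is then at most $q^{-k}\big(\gamma^k+n(\gamma^\delta\tau^2)^k\big)$. This is at most $(n+1)2^{-k}$ for $\gamma<(2\tau^2/q)^{-1/\delta}$.

## 5 The Gaussian signal case: why the pathway objective works

Now let the signals $x_v$ be $N(\mu,1)$ for members and $N(0,1)$ for non-members. Let $P_v=1-\Phi(x_v)$ be the $p$-value of $v$, where $\Phi$ is the standard normal distribution function, and put $b(v)=-\log P_v$.

The method of Bailly-Bechet et al. (2011) maximizes, over connected subgraphs, the sum of the node prizes $b(v)$ minus the sum of the edge costs. If every edge costs $a>0$, an optimal subgraph is a tree. Its node set $S_{\rm opt}$ therefore maximizes
$$F(T)=\sum_{v\in T}(b(v)-a)$$
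over connected sets $T$. A standard Chernoff bound now takes the place of the factor $\gamma^{\ell-k}$.

**Proposition 5.1.** *Assume (1) and let $0<\epsilon\le1$. There are constants $a$ and $\mu_0$, depending only on $\tau$ and $\epsilon$, with the following property. For $\mu\ge\mu_0$, except with probability at most $n2^{-k}$, every connected set $T$ with $F(T)\ge F(S)$ satisfies $|T\triangle S|\le\epsilon k$.*

*Proof.* Put $\theta=(2\tau)^{-3/\epsilon}$ and $a=2\log(2/\theta)$. For a non-member, $P_v$ is uniform on $[0,1]$, so $\mathrm E\,e^{(b(v)-a)/2}=2e^{-a/2}=\theta$. For a member, $\mathrm E\,e^{(a-b(v))/2}=e^{a/2}\,\mathrm E\sqrt{P_v}$, which tends to $0$ as $\mu\to\infty$ by bounded convergence. Choose $\mu_0$ so that this is at most $\theta$ for all $\mu\ge\mu_0$.

Given $G$ and $S$, Markov's inequality and independence give, for each $T$,
$$\Pr[F(T)\ge F(S)]\le\mathrm E\,e^{(F(T)-F(S))/2}\le\theta^{|T\triangle S|}.$$
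If $|T|=\ell$ and $|T\triangle S|>\epsilon k$, then $k+\ell\le2k+|T\triangle S|\le3|T\triangle S|/\epsilon$. The probability above is then at most $(2\tau)^{-k-\ell}$. By (1), the total failure probability is at most
$$\sum_{\ell\ge1}n\tau^\ell(2\tau)^{-k-\ell}\le n2^{-k}. \qquad\square$$

The conclusion applies to $S_{\rm opt}$, and to the optimum under any size limit that $S$ satisfies. Together with Lemma 4.4, this proves Proposition 5.1 of Chiang et al. (2013), and shows that its restrictions $k=O(n^{1/4})$ and $|S_{\rm opt}|\le n^{1/3}$ can be dropped.
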